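# The Price of Order in Transductive Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the absolute loss, the minimax regret against a class of static experts equals the Rademacher complexity of the class, in whatever order the instances arrive. We determine how far this link between online and batch learning extends to other losses. A loss on binary outcomes has two curvature constants $\eta_-\le\eta_+$. We show that the minimax regret of every class, in every order, lies between $(\ln S)/\eta_+$ and $(\ln S)/\eta_-$, where $S$ is the Shtarkov sum of the class. We then show that, for every nonlinear loss, the largest factor by which the order can change the regret is exactly $\eta_+/\eta_-$. Hence no batch complexity measure approximates the regret better than $\ln S$, and exact formulas exist only for linear and logarithmic losses. As a first application, we find the tight relation between the best and the worst order for the square loss. As a second, we show that for classification with abstention, reversing the order can turn constant regret into almost linear regret.

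## 1 Introduction

In transductive online learning, a forecaster sees $T$ unlabeled instances in advance and predicts their labels one at a time. Its regret is its excess loss over the best predictor in a comparison class. This model lies between statistical and adversarial learning. One would like to know whether its difficulty is governed by the complexity measures of statistical learning, such as Rademacher averages, covering numbers and combinatorial dimensions. All of these depend on the set of instances and ignore their order.

For the absolute loss the answer is exact: the minimax regret equals the Rademacher complexity [2, 3, 5]. Cesa-Bianchi and Shamir [4] built their efficient forecasters on this identity. They also observed that it survives when the adversary chooses the order adaptively, and this observation is the basis of their algorithm for collaborative filtering. They pointed out that the derivation does not carry over to other losses, for which they obtained an upper bound by randomized rounding. A second exact formula is known for the logarithmic loss, where the regret is $\ln S$ and $S$ is the Shtarkov sum [16].

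In this paper we settle, for all losses on binary outcomes, how accurately the regret can be described without reference to the order. The answer involves two numbers $\eta_-\le\eta_+$, the least and the greatest curvature of the loss relative to the logarithmic loss. Our first theorem states that, for every class and every order,
$$
\frac{\ln S}{\eta_+}\ \le\ \text{minimax regret}\ \le\ \frac{\ln S}{\eta_-}.
$$
The lower bound holds even if the forecaster chooses the order, and the upper bound holds even if the adversary does. There are no additive terms and no assumptions on the structure of the class.

Our second theorem states that the gap between these bounds is entirely due to the order. Call the largest ratio between the regrets of one class in two orders the *price of order*. It equals $1$ for linear losses, such as the absolute loss, and exactly $\eta_+/\eta_-$ for all others. The following are examples, with outcomes $\pm1$.

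| Loss | Price of order |
|---|---|
| absolute or hinge, predictions in $[-1,1]$ | $1$ |
| logarithmic or logistic | $1$ |
| square, predictions in $[-b,b]$, $b<1$ | $1/(1-b^2)$ |
| exponential, predictions in $[-B,B]$ | $\cosh B$ |
| square, predictions in $[-1,1]$ | $\infty$ |
| zero-one with abstention | $\infty$ |

Both curvature constants have appeared before. The smaller one is the mixability constant of Vovk [17] and of Haussler, Kivinen and Warmuth [8]; see also [6]. They proved the bound $(\ln N)/\eta_-$ for $N$ experts, and it is optimal for the worst class of that size [8]. Since $S\le N$, our upper bound refines theirs for every static class, with the same constant. Vovk [18] used a two-sided curvature condition to compare the notions of algorithmic randomness defined by different losses. Painsky and Wornell [13] compared the associated divergences with relative entropy.

Closest in spirit to our first theorem is the work of Mourtada [11], who proved a comparison inequality for Gaussian Shtarkov integrals and characterized them up to constants. Bounds for regression in terms of entropies and dimensions appear in [14, 15]. The effect of order has mostly been studied with realizable labels [1, 7, 9, 10]. There it can be large even for the zero-one loss, for which it vanishes in the agnostic setting considered here.

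As a first application, we study the square loss over the full range of predictions. If the best order has regret $V$, then every order has regret at most $2\sqrt{TV}$, and this is tight up to a constant. In particular, one class can have constant regret in one order and $\Omega(\sqrt T)$ regret in the reverse order. As a second application, we show that for classification with abstention the two regrets can be $O(1)$ and $\Omega(T/\ln^2T)$. For these losses, no batch complexity measure determines even the rate of the regret.

Our results concern the value of the game, and the forecaster we construct is not efficient. With only oracle access to the class this is unavoidable. Wu [19] showed that polynomially many calls to an empirical risk minimizer do not suffice for $O(\ln N)$ mistakes in the realizable case, whereas our bound for the square loss yields that guarantee by rounding. For more than two outcomes we prove only that the price is at least $\eta_+/\eta_-$. This is enough to single out the logarithmic loss among smooth proper losses (Sec. 7).

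## 2 Losses and Orders

The game is specified by a prediction space $\mathcal P$, a loss $\ell:\mathcal P\times\{0,1\}\to\mathbb R$, and a class $\mathcal F\subseteq\mathcal P^T$ of static experts. In each round an unused index $i\in\{1,\dots,T\}$ is selected, the forecaster predicts $p_i\in\mathcal P$, and the adversary answers with $y_i\in\{0,1\}$. The regret is
$$
\sum_{i=1}^T\ell(p_i,y_i)-\min_{f\in\mathcal F}\sum_{i=1}^T\ell(f_i,y_i).
$$
We write $\mathcal V^{\min}(\mathcal F)$ for the minimax regret when the forecaster selects the indices adaptively, and $\mathcal V^{\max}(\mathcal F)$ when the adversary does. The minimax regret in any fixed, known order lies between the two. The *price of order* $\kappa(\ell)$ is the least $K$ such that $\mathcal V^{\max}(\mathcal F)\le K\,\mathcal V^{\min}(\mathcal F)$ for all $T$ and $\mathcal F$. It is infinite if there is no such $K$.

Throughout, a *loss* satisfies the following conditions.

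- The space $\mathcal P$ is a nondegenerate interval, and $\ell$ is continuous.
- No prediction dominates another: $\ell(\cdot,0)$ is strictly increasing and $\ell(\cdot,1)$ is strictly decreasing.
- Randomization does not help: for every mixture of predictions, some single prediction is at least as good on both outcomes.

The last condition holds for convex losses, and also whenever mixtures are themselves admitted as predictions.

We rename each prediction by the value of $\ell(\cdot,0)-\ell(\cdot,1)$. The loss then takes the form
$$
\ell(p,y)=\psi(p)-py, \tag{1}
$$
where $\psi$ is convex and all its chords have slopes in $(0,1)$. No smoothness is assumed. Let $q(p)$ be the right derivative of $\psi$, or the left derivative at a right endpoint of $\mathcal P$. Thus $p$ is an optimal prediction when the outcome is $1$ with probability $q(p)$. We write $q_1=q$ and $q_0=1-q$.

On the interior of $\mathcal P$, the log-odds $\lambda=\ln(q_1/q_0)$ is finite and nondecreasing. The curvature constants are its extreme slopes:
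$$
\eta_-=\inf_{a<b}\frac{\lambda(b)-\lambda(a)}{b-a},\qquad
\eta_+=\sup_{a<b}\frac{\lambda(b)-\lambda(a)}{b-a}.
$$
The Shtarkov sum of the class is
$$
S(\mathcal F)=\sum_{y\in\{0,1\}^T}\ \max_{f\in\mathcal F}\ \prod_{i=1}^Tq_{y_i}(f_i).
$$
We take $\mathcal F$ to be finite. The results extend to any class with predictions in a compact subinterval of $\mathcal P$, since the regrets and $S$ are then the suprema of their values over finite subclasses.

Two kinds of loss have $\eta_-=\eta_+$. If the common value is $\eta>0$, then
$$
\psi(p)=\eta^{-1}\ln\bigl(u+ve^{\eta p}\bigr)\qquad\text{for some }u,v>0 .
$$
We call such a function an *$\eta$-arc*. Its loss is $-\eta^{-1}\ln q_y(p)$ plus a function of $y$, and we call it *logarithmic*. If the common value is $0$, then $q$ is constant and we call the loss *linear*. The absolute loss is the case $q\equiv1/2$. We recall the known solution of the linear case [2, 4, 5].

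**Proposition 1.** *If $q\equiv c$, then*
$$
\mathcal V^{\min}(\mathcal F)=\mathcal V^{\max}(\mathcal F)=\mathbb E\max_{f\in\mathcal F}\sum_if_i(Y_i-c),
$$
*where the $Y_i$ are independent Bernoulli variables of mean $c$.*

*Proof.* Let $H(y)=\max_f\sum_if_i(y_i-c)$. The regret is $H(y)-\sum_ip_i(y_i-c)$. On the outcomes $Y$, its mean is $\mathbb EH(Y)$ for every forecaster.

Conversely, let $p_i$ be the difference between the expectations of $H(Y)$ given $Y_i=1$ and given $Y_i=0$, conditionally on the outcomes seen so far. This number lies between $\min_ff_i$ and $\max_ff_i$. When $y_i$ is revealed, the conditional expectation of $H(Y)$ changes by $p_i(y_i-c)$. So the regret always equals $\mathbb EH(Y)$. ∎

We will also use an observation from [4, Lemma 1]: *the adversary can always preserve the regret accumulated against an expert $f$.* Indeed, whatever $p_i$ is, one of the outcomes satisfies $\ell(p_i,y)\ge\ell(f_i,y)$. In particular, $\mathcal V^{\min}\ge0$.

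## 3 The Likelihood Playout Forecaster

We begin with a change of variables that turns $\eta$-arcs into straight lines. For $\eta>0$, define $g$ by $g(e^{\eta p})=e^{\eta\psi(p)}$, and let
$$
\alpha(p)=q_0(p)\,e^{\eta\ell(p,0)},\qquad \beta(p)=q_1(p)\,e^{\eta\ell(p,1)}.
$$
These are the intercept and the slope of the one-sided tangent to $g$ at $e^{\eta p}$. Part (c) of the next lemma is the mixability inequality of [8, 17].

**Lemma 1.**

*(a) If $\eta\le\eta_-$, then $g$ is convex, $\beta$ is nondecreasing, and $\alpha$ is nonincreasing.*

*(b) If $g$ is convex, then $\eta\le\eta_-$. If $g$ is concave, then $\eta\ge\eta_+$.*

*(c) Let $\eta\le\eta_-$. Given finitely many $a_j\in\mathcal P$ and $w_j>0$, put $X_y=\sum_jw_je^{-\eta\ell(a_j,y)}$ and $p=\eta^{-1}\ln(X_1/X_0)$. Then $\min_ja_j\le p\le\max_ja_j$, and $e^{\eta\ell(p,y)}X_y\le\sum_jw_j$ for both $y$.*

*Proof.* (a) On the interior of $\mathcal P$, the function $\ln q$ is nondecreasing, with derivative $(1-q)\lambda'\ge\eta(1-q)$ almost everywhere. The increments of a nondecreasing function are at least the integral of its derivative. Also, $\ell(\cdot,1)$ is Lipschitz with derivative $-(1-q)$. Hence $\ln\beta$ is nondecreasing. So $g$ is convex, and the intercepts of its tangents are nonincreasing. The endpoints follow by taking limits.

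(b) We have $\beta/\alpha=e^{\lambda(p)-\eta p}$. This ratio is nondecreasing if $g$ is convex, and nonincreasing if $g$ is concave.

(c) The ratio $X_1/X_0$ is the average of the points $e^{\eta a_j}$ with weights $w_je^{-\eta\psi(a_j)}/X_0$. This gives the range of $p$. For both $y$ we have $e^{\eta\ell(p,y)}X_y=X_0\,g(X_1/X_0)$, which is at most $\sum_jw_j$ by Jensen's inequality. ∎

The forecaster scores each expert by its true loss on the past and by its likelihood on an imagined future. Let $U$ be the set of unused indices, and let $L(f)$ be the loss of $f$ so far. Define
$$
W=\sum_{z\in\{0,1\}^U}\ \max_{f\in\mathcal F}\ e^{-\eta L(f)}\prod_{u\in U}q_{z_u}(f_u). \tag{2}
$$
Like the Minimax Forecaster of [2, 4], the algorithm compares the two values that this potential could take next.

> **Algorithm 1: The Likelihood Playout Forecaster**
>
> Set $\eta=\eta_-$. In each round:
> 1. Receive an unused index $i$.
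> 2. For $y\in\{0,1\}$, let $W_y$ be the value that (2) would have after the outcome $y_i=y$.
> 3. Predict $p_i=\eta^{-1}(\ln W_1-\ln W_0)$ and receive $y_i$.

**Theorem 1.** *For every nonlinear loss and every class $\mathcal F$,*
$$
\frac{\ln S(\mathcal F)}{\eta_+}\ \le\ \mathcal V^{\min}(\mathcal F)\ \le\ \mathcal V^{\max}(\mathcal F)\ \le\ \frac{\ln S(\mathcal F)}{\eta_-},
$$
*where the left side is read as $0$ if $\eta_+=\infty$, and the right side as $\infty$ if $\eta_-=0$.*

*Proof.* **Upper bound.** Let $\eta=\eta_->0$ and run Algorithm 1. The potential starts at $S(\mathcal F)$ and ends at $e^{-\eta\min_fL(f)}$. It therefore suffices to show that in every round $p_i\in\mathcal P$ and
$$
e^{\eta\ell(p_i,y)}\,W_y\le W\qquad\text{for }y\in\{0,1\}. \tag{3}
$$
For $z\in\{0,1\}^{U\setminus\{i\}}$, let
$$
h_z(f)=e^{-\eta L(f)}\prod_{u\in U\setminus\{i\}}q_{z_u}(f_u),\qquad X_{z,y}=\max_fh_z(f)\,e^{-\eta\ell(f_i,y)}.
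$$
Then $W_y=\sum_zX_{z,y}$. We discard any $z$ for which $h_z$ vanishes identically.

Fix $z$. Let $f^y$ attain the maximum in $X_{z,y}$, and write $b_y=f^y_i$. Using each maximizer as a candidate in the other maximum, we get from (1) that
$$
e^{\eta b_0}X_{z,0}\le X_{z,1}\le e^{\eta b_1}X_{z,0}.
$$
Hence $a_z=\eta^{-1}\ln(X_{z,1}/X_{z,0})$ lies in $[b_0,b_1]$. The number $w_z=e^{\eta\ell(a_z,y)}X_{z,y}$ is the same for both $y$. Average its two expressions with weights $q_y(a_z)$ and apply Lemma 1(a):
$$
\begin{aligned}
w_z&=\alpha(a_z)X_{z,0}+\beta(a_z)X_{z,1}\\
&\le\alpha(b_0)X_{z,0}+\beta(b_1)X_{z,1}\\
&=h_z(f^0)\,q_0(b_0)+h_z(f^1)\,q_1(b_1)\ \le\ \sum_y\max_fh_z(f)\,q_y(f_i).
\end{aligned}
$$
Summing over $z$ gives $\sum_zw_z\le W$. Since $W_y=\sum_zw_ze^{-\eta\ell(a_z,y)}$, Lemma 1(c) shows that $p_i\in\mathcal P$ and that (3) holds.

**Lower bound.** Let $\eta=\eta_+<\infty$. Then $\lambda$ is Lipschitz, so $q$ is continuous with values in $(0,1)$. Define
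$$
d(p,y)=\eta\,\ell(p,y)+\ln q_y(p).
$$
This function is Lipschitz in $p$, and almost everywhere
$$
\partial_pd(p,y)=\bigl(\eta-\lambda'(p)\bigr)\bigl(q(p)-y\bigr),\qquad \eta-\lambda'(p)\ge0. \tag{4}
$$
Let $\hat f(y)$ maximize $\prod_iq_{y_i}(f_i)$, with ties broken by a fixed ordering of $\mathcal F$. Before the game, the adversary draws $Y$ from the normalized maximum likelihood distribution
$$
\mu(y)=\frac1{S(\mathcal F)}\prod_iq_{y_i}\bigl(\hat f_i(y)\bigr).
$$
Fix any forecaster, including its rule for selecting indices. Its predictions define a probability distribution $Q(y)=\prod_iq_{y_i}(p_i)$ on $\{0,1\}^T$. Its regret $R$ is at least its regret against $\hat f(Y)$, so
$$
\eta R\ \ge\ \ln S(\mathcal F)+\ln\frac{\mu(Y)}{Q(Y)}+\sum_i\Bigl(d(p_i,Y_i)-d\bigl(\hat f_i(Y),Y_i\bigr)\Bigr).
$$
The mean of the second term is a relative entropy, hence nonnegative. It remains to show that each summand of the third term has nonnegative mean.

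Fix $i$ and condition on all outcomes other than $Y_i$. This determines the play up to the selection of $i$, and so it determines $p_i$. Let $h(f)=\prod_{u\ne i}q_{Y_u}(f_u)$. Let $f^y$ now denote the value of $\hat f$ when $Y_i=y$, and let $b_y=f^y_i$. The conditional probability $\nu$ of $Y_i=1$ satisfies
$$
\frac{\nu}{1-\nu}=\frac{\max_fh(f)\,q_1(f_i)}{\max_fh(f)\,q_0(f_i)}.
$$
Using each maximizer in the other maximum gives $q(b_0)\le\nu\le q(b_1)$.

If $q(b_0)<q(b_1)$, then $b_0<b_1$. If $q(b_0)=q(b_1)$, then $f^0$ and $f^1$ both maximize both objectives, and the tie-breaking rule makes them equal. In either case there is $a\in[b_0,b_1]$ with $q(a)=\nu$.

By (4), the point $a$ minimizes the conditional mean of $d(\cdot,Y_i)$. Also by (4), $d(a,1)\ge d(b_1,1)$ and $d(a,0)\ge d(b_0,0)$. Therefore, conditionally,
$$
\mathbb E\,d(p_i,Y_i)\ \ge\ \mathbb E\,d(a,Y_i)\ \ge\ \mathbb E\,d(b_{Y_i},Y_i),
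$$
as required. ∎

The adversary in this proof is oblivious, so randomizing the order does not help the forecaster to evade the lower bound. We add two remarks on the scope of the results.

**Remark 1.** We always have $W\ge\max_fe^{-\eta L(f)}$, so the upper bound holds whenever the game stops. As in [4], Algorithm 1 can thus be run over all entries of a matrix without knowing which entries will be requested, or when.

**Remark 2.** Theorems 1–4 also hold for outcomes $y\in[0,1]$, if the loss is (1) plus a function of $y$. This covers the square loss. The lower bounds are immediate. Our upper bounds concern adversarial or fixed orders, and there the value of the game does not change.

To see this, consider the value of the remaining game, excluding the forecaster's past loss, as a function of the past outcomes. At the end it is $\max_f\sum_i(f_iy_i-\psi(f_i))$, which is convex. If it is convex after a round, then the adversary may as well play $y\in\{0,1\}$ in that round. The maximum over these two outcomes is jointly convex in the prediction and the past outcomes. Minimizing over the prediction and maximizing over the index preserve convexity, and the claim follows by backward induction.

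## 4 The Price of Order

We now show that the ratio between the two bounds of Theorem 1 is realized by reordering a single class.

**Theorem 2.** *A linear loss has $\kappa(\ell)=1$. Every other loss has*
$$
\kappa(\ell)=\eta_+/\eta_-\in[1,\infty].
$$
*Moreover, for every $K<\eta_+/\eta_-$ there are a class of two experts and a fixed order whose reversal multiplies the minimax regret by more than $K$.*

Deciding between two experts costs $(\ln2)/\eta$ when they disagree in a region of curvature $\eta$. We let them disagree in two regions, and show that the forecaster pays the cost of whichever comes first. The difficulty is that the adversary may keep the experts tied during the cheap rounds, to save the decision for the expensive ones. The forecaster must then profit enough from the tie to cover the later cost.

Since the loss may be irregular, we locate the two regions by comparison with arcs.

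**Lemma 2.** *If $0<\eta<\eta_+$, there are $a<b$ and an $\eta$-arc $\chi$ that agrees with $\psi$ at $a$ and $b$ and satisfies $\psi\le\chi$ on $[a,b]$. If $\eta>\eta_-$, the same holds with $\psi\ge\chi$.*

*Proof.* In the first case $g$ is not concave, by Lemma 1(b). So some point of its graph lies strictly below a chord. Take the maximal interval around this point, within the span of the chord, on which $g$ is strictly below the chord. The two agree at the endpoints of this interval.

Write the chord as $x\mapsto u+vx$. Then $v>0$ because $g$ is strictly increasing, and $u>0$ because $g(x)/x$ is strictly decreasing. Hence the chord corresponds to an $\eta$-arc. In the second case $g$ is not convex, and we start from a point above a chord. ∎

**Lemma 3.** *Suppose $\psi\ge\chi$ on $[a,b]$ for an $\eta$-arc $\chi$, with equality at $a$ and $b$. Let $0<w<1$. For all large $n$, the adversary can force regret at least $\eta^{-1}\ln(2-w)$ in $n$ rounds against the two experts that always predict $a$ and $b$.*

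*Proof.* Consider the two i.i.d. Bernoulli sources with means $\chi'(a)<\chi'(b)$. Their Shtarkov sum $S_n$ is one plus their total variation distance, so $S_n\to2$. Under their normalized maximum likelihood distribution, the conditional probability of a $1$ given the past lies between the two means. It thus equals $\chi'(p^*)$ for some $p^*\in[a,b]$.

Given the prediction $p$, the adversary plays $y=1$ if $p\le p^*$, and $y=0$ otherwise. Then
$$
\ell(p,y)\ge\ell(p^*,y)\ge\chi(p^*)-p^*y .
$$
Under the logarithmic loss defined by $\chi$, the predictions $p^*$ have regret exactly $\eta^{-1}\ln S_n$ on every sequence. The experts have the same losses under $\chi$ and under $\psi$. ∎

Call a pair $a,b$ of predictions *$(\eta,\Delta)$-mixable* if the three loss vectors
$$
\ell_1=\ell(a,\cdot),\qquad \ell_2=\ell(b,\cdot),\qquad \ell_3=\tfrac12(\ell_1+\ell_2)-\Delta
$$
have the following property. For every probability vector $(w_1,w_2,w_3)$, some prediction $p$ satisfies
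$$
e^{-\eta\ell(p,y)}\ge\sum_jw_je^{-\eta\ell_j(y)}\qquad\text{for all }y. \tag{5}
$$
Suppose that $\psi\le\chi$ on $[a,b]$, with equality at the endpoints, and that $\chi$ defines a loss on $[a,b]$ whose lower curvature constant is at least $\eta$. Applying Lemma 1(c) to $\chi$ shows that the pair is $(\eta,\Delta)$-mixable with
$$
\Delta=\tfrac12\bigl(\chi(a)+\chi(b)\bigr)-\chi\bigl(\tfrac{a+b}2\bigr). \tag{6}
$$

In a game with two experts, say that the forecaster is in *state* $(M,G)$ if its regret is at most $M$ against both experts and at most $M-G$ against one of them.

**Lemma 4.** *Suppose two experts predict $a$ and $b$ for $n$ rounds, and the pair is $(\eta,\Delta)$-mixable. Let $0<w\le1$. From state $(M,G)$, the forecaster can reach state $(M',G')$, where*
$$
M'=M+\frac1\eta\ln\bigl(1+e^{-\eta G}+we^{-\eta G/2}\bigr),\qquad G'=n\Delta-\frac1\eta\ln\frac1w .
$$

*Proof.* Initialize $\rho_1,\rho_2$ to $M$ and $M-G$, assigned so that they bound the two regrets. Initialize $\rho_3=(\rho_1+\rho_2)/2+\eta^{-1}\ln w$. Then $\sum_je^{\eta\rho_j}=e^{\eta M'}$.

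In each round, predict according to (5) with weights proportional to $e^{\eta\rho_j}$, and add $\ell(p,y)-\ell_j(y)$ to $\rho_j$. This is the Aggregating Algorithm [17], and $\sum_je^{\eta\rho_j}$ never increases. So at the end every $\rho_j$ is at most $M'$. By the definition of $\ell_3$, at the end we also have $\rho_3=(\rho_1+\rho_2)/2+G'$. Hence $\min(\rho_1,\rho_2)\le M'-G'$. ∎

*Proof of Theorem 2.* The linear case is Proposition 1. Otherwise, Theorem 1 gives $\kappa\le\eta_+/\eta_-$. For the converse, fix $0<\eta<\eta_+$, $\eta'>\eta_-$ and $0<w<1$. We build two blocks of rounds.

By Lemmas 2 and 3, there is a block $B$ on which two constant experts force regret at least $\ln(2-w)/\eta'$. Let $D$ bound the difference between their total losses on $B$, over all outcomes.

By Lemma 2 and (6), there is an $(\eta,\Delta)$-mixable pair, and $\Delta>0$ because arcs are strictly convex. On block $A$, the experts predict this pair for $n$ rounds, where $n\Delta-\eta^{-1}\ln(1/w)\ge D$.

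If $B$ comes first, the adversary forces regret $\ln(2-w)/\eta'$ and preserves it throughout $A$.

If $A$ comes first, Lemma 4 takes the forecaster from state $(0,0)$ to state $(\ln(2+w)/\eta,\,D)$. On $B$, the forecaster copies the expert that was leading at the end of $A$. Its regret against that expert does not change, and its regret against the other grows by at most $D$. So its final regret is at most $\ln(2+w)/\eta$.

The ratio of the two regrets is therefore at least
$$
\frac{\eta}{\eta'}\cdot\frac{\ln(2-w)}{\ln(2+w)}.
$$
Let $\eta\uparrow\eta_+$, $\eta'\downarrow\eta_-$ and $w\downarrow0$. ∎

Call a function $C(\mathcal F)$ a *batch complexity measure* if it is invariant under permutations of the $T$ coordinates. It may depend on the loss in any way. Let $\mathcal V(\mathcal F)$ be the minimax regret in the order $1,\dots,T$.

**Corollary 1.** *A batch complexity measure with $C(\mathcal F)\le\mathcal V(\mathcal F)\le K\,C(\mathcal F)$ for all $T$ and $\mathcal F$ exists if and only if $K\ge\kappa(\ell)$. For a nonlinear loss with finite price, $C=(\ln S)/\eta_+$ achieves the optimal $K$. An exact formula, with $K=1$, exists if and only if the loss is linear or logarithmic.*

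*Proof.* Such a measure forces the regrets in any two fixed orders to be within a factor $K$, so $K\ge\kappa(\ell)$ by Theorem 2. Proposition 1 and Theorem 1 provide the measures. Finally, $\eta_-=\eta_+$ holds exactly when $\lambda$ is affine. ∎

## 5 Application 1: Online Regression with the Square Loss

Consider the loss $(s-y)^2$ with $s\in[0,1]$. In the notation of (1), we have $p=2s-1$ and $q=s$, so
$$
\frac{d\lambda}{dp}=\frac1{2s(1-s)}.
$$
For predictions in $[\delta,1-\delta]$, Theorems 1 and 2 give
$$
2\delta(1-\delta)\ln S(\mathcal F)\le\mathcal V^{\min}(\mathcal F)\le\mathcal V^{\max}(\mathcal F)\le\tfrac12\ln S(\mathcal F),\qquad\kappa=\frac1{4\delta(1-\delta)}.
$$
For example, the minimax regret of every class with predictions in $[1/4,3/4]$ is determined to within a factor $4/3$. Over the full range $[0,1]$ the price is infinite, and the next theorem gives the tight relation between the two extreme orders.

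**Theorem 3.** *For the square loss on $[0,1]$, every class satisfies*
$$
\mathcal V^{\max}(\mathcal F)\le2\sqrt{T\,\mathcal V^{\min}(\mathcal F)}.
$$
*Conversely, let $T=128\,m\,2^r$ for integers $m\ge1$ and $r\ge0$. There is a class whose minimax regret is at most $2048\,m^2/T$ in one fixed order and at least $m/4$ in the reverse order.*

With $m=2^r$, the two regrets are at most $16$ and at least $\sqrt T/46$. The construction chains many blocks together, each of which earns the margin needed for the next.

**Lemma 5.** *Suppose that, for $i=0,\dots,r$, two experts predict an $(\eta_i,\Delta_i)$-mixable pair on a block of $n_i$ rounds. Suppose also that $\eta_{i+1}n_i\Delta_i\ge2(i+1)$ for $i<r$. If the blocks arrive in the order $0,\dots,r$, the minimax regret is at most $\sum_{i=0}^r2e^{-i}/\eta_i$.*

*Proof.* Start from state $(0,0)$ and apply Lemma 4 to each block with $w=1$. Block $i$ begins with $\eta_iG\ge2i$. It therefore increases $M$ by at most $(e^{-2i}+e^{-i})/\eta_i$. ∎

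*Proof of Theorem 3.* For the upper bound, we approximate the square loss by a loss of finite price. Let $0<\delta\le1/4$ and
$$
\ell_\delta(s,y)=(s-y)^2-\tfrac12(2\delta-s)_+^2-\tfrac12(2\delta-1+s)_+^2 .
$$
The correction lies in $[-2\delta^2,0]$, so it changes the regret of any play by at most $2\delta^2T$.

For $\ell_\delta$ we still have $p=2s-1$. Now $q=\delta+s/2$ on $[0,2\delta]$, $q=s$ on $[2\delta,1-2\delta]$, and $q=1-\delta-(1-s)/2$ on $[1-2\delta,1]$. On each of the three pieces,
$$
1\ \le\ \frac{d\lambda}{dp}=\frac{dq/ds}{2q(1-q)}\ \le\ \frac1{2\delta}.
$$
Applying Theorem 1 to $\ell_\delta$ gives
$$
\mathcal V^{\max}\le\frac{\mathcal V^{\min}+2\delta^2T}{2\delta}+2\delta^2T\le\frac{\mathcal V^{\min}}{2\delta}+\frac32\,\delta T .
$$
Always predicting $1/2$ shows that $\mathcal V^{\min}\le T/4$. So we may take $\delta=\frac12\sqrt{\mathcal V^{\min}/T}$, which proves the bound. If $\mathcal V^{\min}=0$, let $\delta\to0$ instead.

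For the converse, first let $m=1$. For $i=0,\dots,r$, set $\delta_i=2^{i-r}$, and let the two experts predict $s=0$ and $s=\delta_i$ for $n_i=32(i+1)/\delta_i$ rounds. The total length is less than $128\cdot2^r$. Fill the remaining rounds, placed at the beginning, with rounds on which the experts agree.

Taking $\chi=\psi$ in (6), the $i$th pair is $(1/(2\delta_i),\,\delta_i^2/4)$-mixable. Hence $\eta_{i+1}n_i\Delta_i=2(i+1)$, and Lemma 5 bounds the regret by
$$
4\cdot2^{-r}\sum_{i\ge0}(2/e)^i\le16\cdot2^{-r}.
$$
In the reverse order, the experts predict $0$ and $1$ in the first round. The adversary forces regret $1/4$ there and then preserves it.

For general $m$, take the Cartesian product of $m$ copies of this class on consecutive sets of indices. The regret against the product is the sum of the regrets against the copies. This gives the bounds $16m2^{-r}=2048m^2/T$ and $m/4$. ∎

## 6 Application 2: Classification with Abstention

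Suppose that a classifier may abstain at a cost $c\in(0,1/2)$. Both the experts and the forecaster may randomize between abstaining and predicting a label, and they are charged their expected loss. This is the loss (1) with
$$
\psi(p)=\max\{c+cp,\ c+(1-c)p\},\qquad p\in[-1,1].
$$
It has a corner at $p=0$. Neu and Zhivotovskiy [12] showed that the option to abstain allows constant regret against finitely many binary experts. We show that a corner also makes the dependence on the order nearly as large as it can be.

**Theorem 4.** *Suppose $\psi$ is not differentiable at some interior point of $\mathcal P$. There is $\gamma>0$, depending only on the loss, such that for all large $T$ some class has minimax regret at most $1$ in one fixed order and at least $\gamma T/\ln^2T$ in the reverse order.*

*Proof.* Let $\psi'$ jump by $J>0$ at $p_0$. Fix $\bar\delta>0$ such that $p_0\pm\bar\delta$ are interior points of $\mathcal P$. We claim that there is $c_1>0$ such that, for all $0<\delta\le\bar\delta$, the pair $p_0\pm\delta$ is $(2J/\delta,\,\Delta)$-mixable with $\Delta\ge c_1\delta$.

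Let $\eta=2J/\delta$. Let $\Lambda$ be the affine function, and $\chi$ the $\eta$-arc, that agree with $\psi$ at $p_0\pm\delta$. The arc exists by the sign argument in Lemma 2. The function $\psi(p)-\frac J2|p-p_0|$ is convex, and $\chi''=\eta\chi'(1-\chi')\le\eta/4$. Therefore, for $|t|\le\delta$,
$$
(\Lambda-\chi)(p_0+t)\le\frac\eta8(\delta^2-t^2)\le\frac J2(\delta-|t|)\le(\Lambda-\psi)(p_0+t).
$$
So $\psi\le\chi$ on this interval, and (6) applies.

At some point of the interval, $\chi'$ equals the slope of $\Lambda$. This slope is bounded away from $0$ and $1$, uniformly in $\delta$. The log-odds of $\chi'$ varies by only $2\delta\eta=4J$ over the interval. Hence $\chi''=\Omega(1/\delta)$ throughout, and $\Delta\ge\frac12\delta^2\min\chi''\ge c_1\delta$. This proves the claim.

Now apply Lemma 5 with
$$
r=\lceil\log_2T\rceil,\qquad\delta_i=2^{i-r}\bar\delta,\qquad n_i=\lceil2(i+1)/(Jc_1)\rceil .
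$$
The resulting pair of experts uses $\Theta(r^2)$ rounds and has regret at most $\sum_i\delta_ie^{-i}/J=O(1/T)$. In the reverse order, the adversary forces in the first round a regret of at least
$$
\min\bigl\{\ell(p_0,1)-\ell(p_0+\bar\delta,1),\ \ \ell(p_0,0)-\ell(p_0-\bar\delta,0)\bigr\}>0,
$$
and then preserves it. Take the product of $\Theta(T/r^2)$ copies, and pad to length $T$ as before. The two regrets are $O(1/r^2)$ and $\Omega(T/r^2)$. ∎

## 7 Appendix: More Than Two Outcomes

Let the outcomes be $1,\dots,k$, and let predictions be points of the open probability simplex. We consider the proper losses
$$
\ell(p,y)=-\Phi(p)-\nabla\Phi(p)\cdot(e_y-p),
$$
where $\Phi$ is twice continuously differentiable and its Hessian $H_p$ is positive definite on $\{v:\sum_yv_y=0\}$. The forecaster may randomize, and is charged its expected loss.

We have $\mathbb E_{y\sim\nu}\,\ell(p,y)=-\Phi(\nu)+D(\nu,p)$, where $D$ is the Bregman divergence of $\Phi$. Let $I_p(v,v)=\sum_yv_y^2/p_y$ be the Fisher information. Define $\eta_-$ and $\eta_+$ as the infimum and the supremum of $I_p(v,v)/H_p(v,v)$ over $p$ and $v\ne0$. For $k=2$, these are the constants of Sec. 2.

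**Theorem 5.** *Every such loss satisfies $\kappa(\ell)\ge\eta_+/\eta_-$. Consequently, $\kappa(\ell)=1$ if and only if $\ell(p,y)$ is a positive multiple of $-\ln p_y$ plus a function of $y$.*

*Proof.* Lemma 4 holds for any set of outcomes, and properness lets the adversary preserve regret. So it suffices to construct the two blocks in the proof of Theorem 2.

**Block $B$.** Let $\eta'>\eta_-$. By continuity, there is a segment $[a,b]$, with direction $v$, along which $I_p(v,v)\le\eta'H_p(v,v)$. Integrating twice gives $\mathrm{KL}(\nu\|p)\le\eta'D(\nu,p)$ for $\nu,p$ on the segment.

Draw $Z$ uniformly from $\{a,b\}$, and draw the outcomes i.i.d. from $Z$. The best prediction at time $t$ is the posterior mean $\bar p_t$ of $Z$, which lies on the segment. The expected regret over $n$ rounds is thus at least
$$
\sum_t\mathbb E\,D(Z,\bar p_t)\ \ge\ \frac1{\eta'}\sum_t\mathbb E\,\mathrm{KL}(Z\|\bar p_t).
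$$
The last sum is the mutual information between $Z$ and the outcomes, which tends to $\ln2$.

**Block $A$.** Let $0<\eta<\eta_+$. Choose a point $p$ and a generalized eigenvector $v$ such that
$$
H_p(v,\cdot)=\theta I_p(v,\cdot),\qquad\eta\theta<1,\qquad H_p(v,v)=1 .
$$
Let $a_1=p+\varepsilon v$ and $a_2=p-\varepsilon v$. We show that, for small $\varepsilon$, this pair is $(\eta,\varepsilon^3)$-mixable up to an arbitrarily small additive error in the loss. Such an error does not affect the conclusion of Theorem 2.

Put $\tau_y=\frac12(\ell(a_1,y)-\ell(a_2,y))$. Then $\tau_y=-\varepsilon\theta v_y/p_y+o(\varepsilon)$, so $\mathbb E_{y\sim p}\tau_y^2=\theta\varepsilon^2+o(\varepsilon^2)$. Given weights $w_1,w_2,w_3$, define
$$
m_y=-\frac1\eta\ln\sum_jw_je^{-\eta\ell_j(y)},\qquad\omega_j=w_j+\frac{w_3}2\ \ (j=1,2),\qquad\sigma=4\omega_1\omega_2 .
$$
Note that $\sigma=1-(w_1-w_2)^2\ge w_3$. Under $w$, the values $\ell_j(y)$ have range $O(\varepsilon)$ and variance at most $\sigma(|\tau_y|+\varepsilon^3)^2$. Expanding the exponential around their mean gives, uniformly in $w$ and in $\nu$,
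$$
\mathbb E_{y\sim\nu}m_y+\Phi(\nu)\ \ge\ \sum_{j=1}^2\omega_jD(\nu,a_j)-\frac\sigma2\Bigl(\eta\,\mathbb E_{y\sim\nu}\tau_y^2+o(\varepsilon^2)\Bigr). \tag{7}
$$

Choose $\zeta>0$ with $1-\zeta>\eta(\theta+\zeta)$. Fix a small ball around $p$ such that, for $\nu$ in the ball and all small $\varepsilon$,
$$
D(\nu,a_j)\ge\tfrac{1-\zeta}2H_p(\nu-a_j,\nu-a_j),\qquad \mathbb E_{y\sim\nu}\tau_y^2\le(\theta+\zeta)\varepsilon^2 .
$$
Inside the ball, the sum in (7) is at least $(1-\zeta)\sigma\varepsilon^2/2$. Outside the ball, convexity of $D(\cdot,a_j)$ bounds the sum below by a positive constant, while the subtracted term is $O(\varepsilon^2)$. So for small $\varepsilon$, the right side of (7) is nonnegative for all $w$ and all interior $\nu$.

Thus $\inf_{p'}\mathbb E_{y\sim\nu}\ell(p',y)\le\mathbb E_{y\sim\nu}m_y$ for every interior $\nu$. The left side is concave in $\nu$, so the inequality extends to the boundary. By the minimax theorem, there are randomized predictions whose loss exceeds $m_y$ by arbitrarily little, simultaneously for all $y$. This is the required form of (5), and $\kappa(\ell)\ge\eta_+/\eta_-$ follows.

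Finally, if $\kappa(\ell)=1$, then $H_p=I_p/\eta$ for a constant $\eta$. So $\Phi(p)$ is $\eta^{-1}\sum_yp_y\ln p_y$ plus an affine function, and the loss is logarithmic. Conversely, Shtarkov's formula [16] holds in every order. ∎

We do not know whether $\kappa(\ell)=\eta_+/\eta_-$ for $k\ge3$.
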